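\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rge}{rge}

\begin{document}

\title[The kernel of the generalized Hessian via secants]{The kernel of the generalized Hessian and stability of regularized least-squares problems via secants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smulansky, Hoheisel and Nghia showed that the kernel of the generalized Hessian of a convex function is the subspace parallel to the subdifferential of its conjugate, provided that the conjugate is $\mathcal C^2$-cone reducible. We give a short proof from the definitions. It uses monotonicity of the subdifferential, the existence of proximal points, and the change of coordinates formula for normal cones. Tilt stability, strong regularity and epi-differentiation are not needed, and one inclusion is obtained for every closed, proper, convex function. As an application, we give a direct proof of the same authors' stability theorem for regularized least-squares problems.
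\end{abstract}

\maketitle

\section{Introduction}

Many estimators in statistics and signal recovery, among them the LASSO and its group and nuclear norm variants, are values of the solution map
\begin{equation}\label{eq:S}
S(A,b,\lambda):=\argmin_{x\in\R^n}\ \tfrac12\|Ax-b\|^2+\lambda r(x).
\end{equation}
Here $A\in\R^{m\times n}$, $b\in\R^m$ and $\lambda>0$ are data, and $r$ is closed, proper and convex. Variational analysis ties the Lipschitz continuity of $S$ to the position of $\ker A$ relative to the kernel of the \emph{generalized Hessian} $\partial^2 r$. That kernel is defined through limits of normals to the graph of $\partial r$, so a first-order description of it is valuable.

Such a description is the central result of Smulansky, Hoheisel and Nghia \cite[Theorem~4.6]{SHN}. For a closed, proper, convex function $g$ and $\bar v\in\partial g(\bar x)$, they prove that
\begin{equation}\label{eq:weak}
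\para\partial g^*(\bar v)\subseteq\ker\partial^2g(\bar x|\bar v)\cup\bigl(-\ker\partial^2g(\bar x|\bar v)\bigr),
\end{equation}
that
\begin{equation}\label{eq:incl}
\para\partial g^*(\bar v)\subseteq\ker\partial^2g(\bar x|\bar v)
\end{equation}
if $g^*$ is twice epi-differentiable at $\bar v$, and that \eqref{eq:incl} is an equality if $g^*$ is $\mathcal C^2$-cone reducible at $\bar v$.

\subsection{Contributions}
We give an elementary proof of this theorem and of its main application. There are three steps.

\medskip\noindent
I) One use of monotonicity, at a relative interior point of $\partial g^*(\bar v)$, gives \eqref{eq:incl} with no differentiability assumption (Theorem~\ref{thm:kernel}(a)). This contains the first two assertions above.

\medskip\noindent
II) One proximal step shows that, for $w\in\ker\partial^2g(\bar x|\bar v)$, the vector $(w,0)$ is a limit of rescaled secants of $\gph\partial g$. Under cone reducibility, the triples $(x,v,g^*(v))$ with $v\in\partial g(x)$ locally satisfy a $\mathcal C^1$ equation that is affine in $x$. Subtracting this equation at the two ends of a secant gives $w\in\para\partial g^*(\bar v)$ (Theorem~\ref{thm:kernel}(b)).

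\medskip\noindent
III) The same equation leads to the characterization of Lipschitz continuity, directional differentiability and semismoothness of $S$ in \cite[Theorem~5.1]{SHN} (Theorem~\ref{thm:stab}). The implicit function theorem and the quantitative estimates of \cite{SHN} are neither used nor reproved.

\subsection{Recent related work}
Three lines of work are close to this paper. The first reaches the kernel through stability theory. After the studies \cite{BBH,Ngh} of LASSO-type problems, Cui, Hoheisel, Nghia and Sun \cite{CHNS} characterized Lipschitz and tilt stability in terms of $\para\partial g^*(\bar v)$. They did so by applying a characterization of strong regularity \cite[Theorem~5.6]{MNR} to a dual problem. The proof in \cite{SHN} compares their criterion with the generalized Hessian criterion for tilt stability \cite{PR} on auxiliary quadratic problems. It also needs twice epi-differentiability of cone reducible functions \cite{TW} and the Rockafellar--Zagrodny inclusion \cite[Theorem~13.57]{RW}. We use none of these theorems. We do keep two elementary ingredients: the approximation of $\bar x$ from the relative interior of $\partial g^*(\bar v)$, taken from \cite{SHN}, and Lemma~\ref{lem:P}(b), which is essentially \cite[Proposition~2.1]{CHNS} as used in the proof of \cite[Proposition~3.7]{YYZ}.

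The second line concerns the second-order qualification condition of Mordukhovich and Rockafellar \cite{MR}. It involves the value of a generalized Hessian at zero, which is our kernel up to conjugation and sign. This value was computed for piecewise linear and piecewise linear-quadratic functions in \cite{MR,MS}. Mordukhovich, Tang and Wang \cite[Section~4]{MTW} characterize the condition for $\mathcal C^2$-cone reducible functions, starting from a coderivative formula for parabolically regular functions.

The third line studies coderivatives through Minty's parametrization \cite{Min}, as in \cite[Theorem~2.1]{PR}. In particular, Gfrerer and Outrata \cite[Theorem~3.1]{GO26} show that the qualification condition can be stated equivalently with coderivatives or with limits of secants. The link between normals and secants in step II is therefore known. Their proof uses estimates by the Clarke Jacobian of the proximal map and the symmetry of its elements. We obtain the direction we need from the single inequality \eqref{eq:key}.

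\subsection{Organization}
Section~\ref{sec:prelim} lists the textbook facts that we use. Section~\ref{sec:kernel} contains the whole proof of the kernel formula. Section~\ref{sec:stab} treats the map \eqref{eq:S}, and Section~\ref{sec:final} comments on the hypotheses.

\medskip\noindent
\emph{Notation:} Norms are Euclidean, and $\B_\varepsilon(x)$ is a closed ball. For a nonempty convex set $C$, we write $\ri C$ for its relative interior and $\para C:=\operatorname{span}(C-C)$. The polar of a cone $K$ is $K^\circ$, and $Dh$ is the Jacobian of $h$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from convex analysis}
Throughout, $g:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex, $g^*$ is its conjugate, and $\bar v\in\partial g(\bar x)$. We set
\[
G:=\gph\partial g,\qquad C:=\partial g^*(\bar v),\qquad L:=\para C,\qquad z(v):=(v,g^*(v)),\qquad \bar z:=z(\bar v).
\]
The set $G$ is closed, and by \cite[Theorem~23.5]{Roc},
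\begin{equation}\label{eq:epi}
(x,v)\in G\iff x\in\partial g^*(v)\iff (x,-1)\in N_{\epi g^*}(z(v)).
\end{equation}
In particular $\bar x\in C$, so $\bar x$ is a limit of points of $\ri C$ \cite[Theorem~6.3]{Roc}. For $(x,v),(x',v')\in G$, the subgradient inequality gives
\begin{equation}\label{eq:sub}
\ip{x'}{v-v'}\le g^*(v)-g^*(v')\le\ip{x}{v-v'}.
\end{equation}
Hence $G$ is \emph{monotone}, that is, $\ip{x-x'}{v-v'}\ge0$, and
\begin{equation}\label{eq:lip}
\|z(v)-z(v')\|\le(1+\|x\|+\|x'\|)\,\|v-v'\|.
\end{equation}
Finally,
\begin{equation}\label{eq:prox}
\text{every } y\in\R^n \text{ can be written as } y=x+v \text{ with } (x,v)\in G:
\end{equation}
take for $x$ the minimizer of $g+\frac12\|\cdot-y\|^2$ \cite[Theorem~31.5]{Roc}.

\subsection{Tools from set-valued analysis}
Let $\xi\in\Omega\subseteq\R^d$. The \emph{tangent cone} $T_\Omega(\xi)$ consists of the limits of $(\xi_k-\xi)/t_k$ with $\xi_k\in\Omega$ and $t_k\downarrow0$. The \emph{regular normal cone} $\hat N_\Omega(\xi)$ consists of the $y$ with $\ip{y}{\xi'-\xi}\le o(\|\xi'-\xi\|)$ for $\xi'\in\Omega$. The \emph{limiting normal cone} $N_\Omega(\xi)$ consists of the limits of $y_k\in\hat N_\Omega(\xi_k)$ with $\xi_k\to\xi$ in $\Omega$. The \emph{generalized Hessian} is given by $\partial^2g(\bar x|\bar v)(w):=\{u\mid(u,-w)\in N_G(\bar x,\bar v)\}$, and its kernel is
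\[
\ker\partial^2g(\bar x|\bar v)=\{w\mid(0,-w)\in N_G(\bar x,\bar v)\}.
\]

\begin{lemma}[{Normals to preimages \cite[Exercise~6.7, Theorem~6.14]{RW}}]\label{lem:chain}
Let $F$ be $\mathcal C^1$ near $\xi$, let $\Omega$ be closed, and let $F(\xi)\in\Omega$.
\begin{itemize}
\item[(a)] If $DF(\xi)$ is surjective, then $N_{F^{-1}(\Omega)}(\xi)=DF(\xi)^TN_\Omega(F(\xi))$.
\item[(b)] If $N_\Omega(F(\xi))\cap\ker DF(\xi)^T=\{0\}$, then $N_{F^{-1}(\Omega)}(\xi)\subseteq DF(\xi)^TN_\Omega(F(\xi))$.
\end{itemize}
\end{lemma}

\noindent Part (b) is needed only for the semismoothness statement in Section~\ref{sec:stab}.

\section{The kernel of the generalized Hessian and secants of the subdifferential}\label{sec:kernel}

We use cone reducibility \cite[Definition~3.135]{BS} in the same form as \cite{CHNS,SHN}.

\begin{definition}[$\mathcal C^2$-cone reducibility]\label{def:red}
The function $g^*$ is \emph{$\mathcal C^2$-cone reducible at $\bar v$} if
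\[
V\cap\epi g^*=\{z\in V\mid h(z)\in K\}
\]
for an open neighborhood $V$ of $\bar z$, a closed convex cone $K\subseteq\R^\ell$ with $K\cap(-K)=\{0\}$, and a $\mathcal C^2$ map $h:V\to\R^\ell$ with $h(\bar z)=0$ and $Dh(\bar z)$ surjective.
\end{definition}

In this situation we shrink $V$ so that $Dh$ is surjective on $V$, and let
\[
P(z):=I-Dh(z)^T\bigl(Dh(z)Dh(z)^T\bigr)^{-1}Dh(z)
\]
be the orthogonal projector with kernel $\rge Dh(z)^T$. The map $P$ is $\mathcal C^1$, hence Lipschitz near $\bar z$.

\begin{lemma}[An equation for the graph]\label{lem:P}
Let $g^*$ be $\mathcal C^2$-cone reducible at $\bar v$. Then:
\begin{itemize}
\item[(a)] $P(z(v))(x,-1)=0$ for all $(x,v)\in G$ near $(\bar x,\bar v)$.
\item[(b)] If $P(\bar z)(w,0)=0$, then $w\in L$.
\item[(c)] If $(x_k,v_k)$ and $(x_k',v_k')$ tend to $(\bar x,\bar v)$ in $G$, $t_k>0$, and
\[
(x_k-x_k',\,v_k-v_k')/t_k\to(w,0),
\]
then $w\in L$.
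\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:lip}, $z(v)\in V$. By \eqref{eq:epi} and Lemma~\ref{lem:chain}(a), $(x,-1)\in\rge Dh(z(v))^T$.

(b) The subspace $K^\circ-K^\circ$ has orthogonal complement $K\cap(-K)=\{0\}$, so it is $\R^\ell$. Hence $(w,0)\in\rge Dh(\bar z)^T$ is a difference of two elements of the convex cone $Dh(\bar z)^TK^\circ=N_{\epi g^*}(\bar z)$. Their last coordinates are equal and nonpositive. After adding $(\bar x,-1)$ to both, we can write them as $s(x_1,-1)$ and $s(x_2,-1)$ with $s>0$. Then $x_1,x_2\in C$ by \eqref{eq:epi}, and $w=s(x_1-x_2)\in L$.

(c) By (a) and \eqref{eq:lip},
\[
P(z(v_k))(x_k-x_k',0)=\bigl[P(z(v_k'))-P(z(v_k))\bigr](x_k',-1)=O(\|v_k-v_k'\|)=o(t_k).
\]
Dividing by $t_k$ gives $P(\bar z)(w,0)=0$ in the limit, and (b) applies.
\end{proof}

\begin{theorem}[The kernel formula]\label{thm:kernel}
Let $g:\R^n\to\R\cup\{+\infty\}$ be closed, proper and convex, and let $\bar v\in\partial g(\bar x)$. Then:
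\begin{itemize}
\item[(a)] $\para\partial g^*(\bar v)\subseteq\ker\partial^2g(\bar x|\bar v)$.
\item[(b)] If $g^*$ is $\mathcal C^2$-cone reducible at $\bar v$, then $\para\partial g^*(\bar v)=\ker\partial^2g(\bar x|\bar v)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $w\in L$ and $x\in\ri C$. Then $(x-\varepsilon w,\bar v)\in G$ for some $\varepsilon>0$. By monotonicity, every $(x',v')\in G$ satisfies
\[
\varepsilon\ip{-w}{v'-\bar v}\le\ip{x'-x}{v'-\bar v}\le\|(x',v')-(x,\bar v)\|^2.
\]
Thus $(0,-w)\in\hat N_G(x,\bar v)$. Letting $x\to\bar x$ in $\ri C$ gives $(0,-w)\in N_G(\bar x,\bar v)$.

(b) Let $w\in\ker\partial^2g(\bar x|\bar v)$. Choose $(x_k,v_k)\to(\bar x,\bar v)$ in $G$ and $(u_k,-w_k)\in\hat N_G(x_k,v_k)$ with $(u_k,w_k)\to(0,w)$. For any $t_k>0$, applying \eqref{eq:prox} to $x_k+v_k-t_kw$ gives a point
\[
(x_k',v_k')=(x_k,v_k)-t_k(a_k,c_k)\in G\qquad\text{with}\quad a_k+c_k=w.
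\]
Monotonicity gives $\ip{a_k}{c_k}\ge0$, and hence
\[
\|(a_k,c_k)\|\le\|w\|\qquad\text{and}\qquad\|c_k\|^2\le\ip{w}{c_k}.
\]
The first bound does not depend on $t_k$. So, by the definition of a regular normal, we can choose $t_k\in(0,1/k)$ small enough that $\ip{w_k}{c_k}-\ip{u_k}{a_k}\le1/k$. Then
\begin{equation}\label{eq:key}
\|c_k\|^2\le\ip{w}{c_k}\le\tfrac1k+\bigl(\|u_k\|+\|w-w_k\|\bigr)\|w\|\to0.
\end{equation}
Therefore $(a_k,c_k)\to(w,0)$, and Lemma~\ref{lem:P}(c) gives $w\in L$. The opposite inclusion is (a).
\end{proof}

\section{Stability results for regularized least-squares problems}\label{sec:stab}

We recall two notions. A map $F$ that is Lipschitz near $\bar p$ is \emph{semismooth} at $\bar p$ \cite{QS} if, for each $d$, the vectors $Jd'$ with $J\in\partial_CF(\bar p+td')$ have a limit as $t\downarrow0$ and $d'\to d$. Here Clarke's Jacobian $\partial_CF(p)$ is the convex hull of the limits of $DF(p_k)$ along points of differentiability $p_k\to p$.

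The map $\partial g$ is \emph{semismooth*} at $(\bar x,\bar v)$ \cite{GO21} if $\ip{y}{\eta}=0$ whenever
\[
t_k\downarrow0,\qquad\eta_k\to\eta,\qquad y_k\to y,\qquad y_k\in\hat N_G\bigl((\bar x,\bar v)+t_k\eta_k\bigr).
\]
By a diagonal argument, $\hat N_G$ may be replaced by $N_G$ here.

For directional differentiability we need one more lemma. Its part (b) also follows from twice epi-differentiability \cite[Proposition~3.1]{TW}. We prove it by the feasible arc argument familiar from second-order necessary conditions.

\begin{lemma}[Tangents to the graph]\label{lem:T}
Let $g^*$ be $\mathcal C^2$-cone reducible at $\bar v$, and let $(w_1,u_1),(w_2,u_2)\in T_G(\bar x,\bar v)$. Then:
\begin{itemize}
\item[(a)] If $u_1=u_2$, then $w_1-w_2\in L$.
\item[(b)] $\ip{w_1-w_2}{u_1-u_2}\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\zeta_i:=(u_i,\ip{\bar x}{u_i})$ and $\bar\nu:=(\bar x,-1)$. Take $(x_k,v_k)\in G$ and $t_k\downarrow0$ with $(x_k-\bar x,v_k-\bar v)/t_k\to(w_1,u_1)$, and put $z_k:=z(v_k)$ and $\nu_k:=(x_k,-1)$. By \eqref{eq:sub}, $(z_k-\bar z)/t_k\to\zeta_1$. Expanding $P(z_k)\nu_k=0$ and $h(z_k)\in K$ to first order gives
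\begin{equation}\label{eq:first}
P(\bar z)(w_i,0)=-[DP(\bar z)\zeta_i]\,\bar\nu,\qquad Dh(\bar z)\zeta_i\in K
\end{equation}
for $i=1$. The same argument applies to $i=2$.

(a) Here $\zeta_1=\zeta_2$. Subtract the two equations in \eqref{eq:first} and use Lemma~\ref{lem:P}(b).

(b) Write $\bar\nu=Dh(\bar z)^T\mu$ with $\mu\in K^\circ$. Let $\phi:=\ip{\mu}{h(\cdot)}$ and $H:=\nabla^2\phi(\bar z)$, and note that $\nabla\phi(\bar z)=\bar\nu$. The classical inverse function theorem, applied to $z\mapsto(h(z),P(\bar z)(z-\bar z))\in\R^\ell\times\ker Dh(\bar z)$, gives points
\[
z_k'=\bar z+t_k\zeta_2+o(t_k)\qquad\text{with}\quad h(z_k')=t_kDh(\bar z)\zeta_2\in K.
\]
Thus $z_k'\in\epi g^*$ and $\phi(z_k')=t_k\ip{\bar\nu}{\zeta_2}=0\ge\phi(z_k)$. Since $\nu_k$ is normal to the convex set $\epi g^*$ at $z_k$, Taylor expansion at $\bar z$ yields
\begin{align*}
0&\le t_k^{-2}\bigl(\phi(z_k')-\phi(z_k)-\ip{\nu_k}{z_k'-z_k}\bigr)\\
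&\to\tfrac12\ip{H\zeta_2}{\zeta_2}-\tfrac12\ip{H\zeta_1}{\zeta_1}+\ip{w_1}{u_1-u_2}.
\end{align*}
Exchange the indices and add the two inequalities.
\end{proof}

The next result is \cite[Theorem~5.1]{SHN}. The equivalence of \eqref{eq:CQ}, (a) and (b) goes back to \cite{CHNS}.

\begin{theorem}[Stability of the solution map]\label{thm:stab}
Let $S$ be given by \eqref{eq:S}, let $\bar p=(\bar A,\bar b,\bar\lambda)$ and $\bar x\in S(\bar p)$, and put $\bar v:=-\bar\lambda^{-1}\bar A^T(\bar A\bar x-\bar b)$. If $r^*$ is $\mathcal C^2$-cone reducible at $\bar v$, then
\begin{equation}\label{eq:CQ}
\ker\bar A\cap\para\partial r^*(\bar v)=\{0\}
\end{equation}
is equivalent to each of the following:
\begin{itemize}
\item[(a)] $S$ is single-valued near $\bar p$.
\item[(b)] $S$ is single-valued and Lipschitz near $\bar p$.
\item[(c)] $S$ is single-valued near $\bar p$ and directionally differentiable at $\bar p$.
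\end{itemize}
The next property implies \eqref{eq:CQ}, and the converse holds if $\partial r$ is semismooth* at $(\bar x,\bar v)$:
\begin{itemize}
\item[(d)] $S$ is semismooth at $\bar p$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the earlier notation with $g=r$. For $p=(A,b,\lambda)$, put
\[
\Phi(p,x):=-\lambda^{-1}A^T(Ax-b),\qquad\Psi(p,x):=(x,\Phi(p,x)),\qquad Q:=\bar\lambda^{-1}\bar A^T\bar A.
\]
Then $\gph S=\Psi^{-1}(G)$ and $D_x\Phi(\bar p,\bar x)=-Q$. Each of (b), (c) and (d) includes (a), so four implications remain.

\smallskip\noindent
\emph{(a) implies \eqref{eq:CQ}.} Let $w\in\ker\bar A\cap L$. Take $x\in\ri C$ close to $\bar x$, and $\varepsilon>0$ with $x+\varepsilon w\in C$. For $p:=(\bar A,\bar b+\bar A(x-\bar x),\bar\lambda)$ we have $\Phi(p,x)=\Phi(p,x+\varepsilon w)=\bar v$. So both $x$ and $x+\varepsilon w$ lie in $S(p)$, and $w=0$.

\smallskip\noindent
\emph{\eqref{eq:CQ} implies (b).} We claim that, for some $\kappa,\varepsilon>0$,
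\begin{equation}\label{eq:est}
\|x-x'\|\le\kappa\|p-p'\|\quad\text{for all }(p,x),(p',x')\in\gph S\cap\bigl(\B_\varepsilon(\bar p)\times\B_\varepsilon(\bar x)\bigr).
\end{equation}
Otherwise there are $(p_k,x_k),(p_k',x_k')\to(\bar p,\bar x)$ in $\gph S$ with $t_k:=\|x_k-x_k'\|>k\|p_k-p_k'\|$. Along a subsequence,
\[
\bigl(\Psi(p_k,x_k)-\Psi(p_k',x_k')\bigr)/t_k\to(w,-Qw)\qquad\text{with}\quad\|w\|=1.
\]
Monotonicity gives $\ip{w}{Qw}\le0$, so $\bar Aw=0$ and $Qw=0$. Lemma~\ref{lem:P}(c) then gives $w\in L$, contradicting \eqref{eq:CQ}.

Let $f_p(x):=\frac1{2\lambda}\|Ax-b\|^2+r(x)$. By \eqref{eq:est}, $\bar x$ is the only minimizer of $f_{\bar p}$ in $\B_\varepsilon(\bar x)$. By lower semicontinuity, $\inf_{\|x-\bar x\|=\varepsilon}f_p(x)>f_p(\bar x)$ for $p=\bar p$. This persists for $p$ near $\bar p$, because the quadratic term converges uniformly on the ball. By convexity, $\emptyset\ne S(p)\subseteq\B_\varepsilon(\bar x)$ for such $p$, and \eqref{eq:est} gives (b).

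\smallskip\noindent
\emph{\eqref{eq:CQ} implies (c).} Fix a direction $d$. By (b), the quotients $(S(\bar p+td)-\bar x)/t$ are bounded as $t\downarrow0$. Each cluster point $w$ satisfies
\[
\bigl(w,\ D_p\Phi(\bar p,\bar x)d-Qw\bigr)\in T_G(\bar x,\bar v).
\]
For two cluster points $w_1,w_2$, Lemma~\ref{lem:T}(b) gives $\bar A(w_1-w_2)=0$, and then Lemma~\ref{lem:T}(a) gives $w_1-w_2\in L$. So $w_1=w_2$, and $S'(\bar p;d)$ exists.

\smallskip\noindent
\emph{\eqref{eq:CQ} implies (d) if $\partial r$ is semismooth*.} Suppose that $y=(y_1,y_2)\in N_G(\bar x,\bar v)$ and $D\Psi(\bar p,\bar x)^Ty=0$. The $b$-component of this equation gives $\bar Ay_2=0$, and the $x$-component gives $y_1=Qy_2=0$. Theorem~\ref{thm:kernel}(b) then gives $y_2\in L$, so $y=0$. Since $N_G$ has closed graph and its values are cones, there is $c>0$ such that
\begin{equation}\label{eq:mult}
\|y\|\le c\,\|D\Psi(p,x)^Ty\|\quad\text{for }(p,x)\in\gph S\text{ near }(\bar p,\bar x),\ y\in N_G(\Psi(p,x)).
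\end{equation}

Let $S$ be differentiable at $p_k=\bar p+t_kd_k$, where $t_k\downarrow0$ and $d_k\to d$. Put $x_k:=S(p_k)$. By (b) and (c), $s_k:=(x_k-\bar x)/t_k\to S'(\bar p;d)$. Hence
\[
\eta_k:=\bigl(\Psi(p_k,x_k)-(\bar x,\bar v)\bigr)/t_k=D\Psi(p_k,x_k)(d_k,s_k)+o(1)
\]
converges. Fix $e\in\R^n$. The vector $(DS(p_k)^Te,-e)$ is a regular normal to $\gph S$ at $(p_k,x_k)$. By \eqref{eq:mult} and Lemma~\ref{lem:chain}(b), it equals $D\Psi(p_k,x_k)^Ty_k$ for a bounded sequence $y_k\in N_G(\Psi(p_k,x_k))$. Semismoothness*, applied to convergent subsequences of $(y_k)$, gives
\[
\ip{e}{DS(p_k)d_k-s_k}=\ip{y_k}{\eta_k}+o(1)\to0.
\]
As $e$ is arbitrary and $\|DS(p_k)\|\le\kappa$, we get $DS(p_k)d\to S'(\bar p;d)$.

Thus, for each $\gamma>0$, there is $\delta>0$ such that $\|DS(p)d-S'(\bar p;d)\|\le\gamma$ at all points of differentiability in the open set $\{\bar p+td'\mid 0<t<\delta,\ \|d'-d\|<\delta\}$. Taking limits and convex combinations extends this bound to all $J\in\partial_CS(p)$ with $p$ in that set. Since $\|J(d'-d)\|\le\kappa\|d'-d\|$, (d) follows.
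\end{proof}

\begin{remark}
Item (a) is worded ``single-valued at'' in \cite{SHN}. It must be read locally, as in \cite{CHNS}. Indeed, for $r=\|\cdot\|_1$, $\bar A=(1\ \ 1)$ and $\bar b=\bar\lambda=1$, we have $S(\bar p)=\{0\}$, while $\partial r^*(\bar v)=\R^2_+$ and \eqref{eq:CQ} fails.
\end{remark}

\section{Final Remarks}\label{sec:final}

The proof of the kernel formula uses less than its hypotheses provide:
\begin{itemize}
\item[i)] Theorem~\ref{thm:kernel}(a) needs only that $G$ is monotone and $C$ is convex. It therefore holds for every maximally monotone map $F$ in place of $\partial g$, with $C=F^{-1}(\bar v)$.
\item[ii)] In Section~\ref{sec:kernel}, second derivatives of $h$ serve only to make $P$ Lipschitz. So Theorem~\ref{thm:kernel}(b) remains true if $h$ merely has a locally Lipschitz Jacobian.
\end{itemize}
Some hypothesis is needed for equality. The following variant of \cite[Example~5.9]{SHN} shows that it is not enough for $g$ to be a piecewise linear-quadratic penalty composed with a linear map.

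\begin{example}
On $\R^2$, let $g=\frac12\|\cdot\|_\infty^2$, so that $g^*=\frac12\|\cdot\|_1^2$ and $\para\partial g^*(0)=\{0\}$. For $t>0$ we have $\partial g^*(te_1)=\{t\}\times[-t,t]$, so $e_2\in\ker\partial^2g(te_1|te_1)$ by Theorem~\ref{thm:kernel}(a). Letting $t\downarrow0$ gives $e_2\in\ker\partial^2g(0|0)$. Thus \eqref{eq:incl} is strict, and $g^*$ is not $\mathcal C^2$-cone reducible at $0$.

On the other hand, $g(x)=\sup_{y\in\mathcal P}\{\ip{Mx}{y}-\frac12\ip{y}{By}\}$ with
\[
\mathcal P=\{(v,s)\in\R^2\times\R\mid\|v\|_1\le s\},\qquad B=\operatorname{diag}(0,0,1),\qquad Mx=(x,0).
\]
This answers question iii) in \cite[Section~6]{SHN} negatively. Since $\ker B\cap\ker M^T=\{0\}$, it also shows that the kernel formula stated for such compositions in \cite[Theorem~5.12]{SHN} needs a further assumption.
\hfill$\diamond$
\end{example}

\end{document}
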